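\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\XF}{\mathfrak{X}}
\newcommand{\YF}{\mathfrak{Y}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[An elementary proof of disintegration for multifunctions]{An elementary proof of the disintegration theorem \\ for multifunctions, with short proofs \\ of asymptotic disintegrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
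We give an elementary proof of the theorem of Fill and MacDonald on disintegrating a probability measure along a closed-graph multifunction between Polish spaces. Their proof combines Strassen's coupling theorem with the classical disintegration theorem. The present proof uses neither, and yields both. We minimise a finite sum of squares, take a weak limit in $L^2$, and define each fibre measure as the law of the limit of a random sequence of nested cells. We also derive all four of their examples of asymptotically disintegrable spaces (the interval, the circle, finite graphs and cubes) from one sorting argument, with smaller constants and for every sample size $n\geq2$.
\end{abstract}

\maketitle

\section{Introduction}

The classical disintegration theorem underlies the theory of conditional probability. Given a Borel map $f:\XF\to\YF$ between Polish spaces and a Borel probability measure $\mu$ on $\XF$ with image $\nu$, it expresses $\mu$ as a mixture
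\begin{equation}\label{eq:mixture}
\mu=\int\!\mu_y\,\nu(dy)
\end{equation}
of probability measures $\mu_y$ carried by the disjoint sets $f^{-1}\{y\}$.

Fill and MacDonald \cite{FM} determined when such a representation exists if the sets may overlap, so that $f$ becomes a multifunction $F$. Their motivation was statistical. If $\mu$ is the average of $n$ probability measures carried by small balls around $n$ sample points, then the difference between the mean and the sample mean of a function is controlled by its Lipschitz constants on those balls. Section~\ref{sec:disintegration} is devoted to their main theorem \cite[Theorems 1.1 and 2.4]{FM}, which we summarise here and state in full as Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:intromain}
Let $F:\XF\to\YF$ be a measurable multifunction with closed graph between Polish probability spaces $(\XF,\mu)$ and $(\YF,\nu)$. A representation \eqref{eq:mixture} with $\mu_y(F^{-1}\{y\})=1$ for $\nu$-almost every $y$ exists exactly when every open $U\subseteq\YF$ satisfies $\nu(U)\leq\mu(F^{-1}U)$.
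\end{theorem}

The proof in \cite{FM} obtains a coupling of $\mu$ and $\nu$ on the graph of $F$ from Strassen's theorem \cite[Theorem 11]{Strassen}, and then applies the classical disintegration theorem to that coupling. The work therefore lies in two substantial theorems, one of which builds a measure on $\XF\times\YF$ that the other takes apart. We construct the $\mu_y$ directly and never form this measure. Apart from basic measure theory, we use only the fact that a bounded sequence in $L^2$ has a weakly convergent subsequence.

In Section~\ref{sec:examples} we turn to the results whose proofs take up the largest part of \cite{FM}. They concern disintegration along balls centred at an i.i.d.\ sample (Definition~\ref{def:disintegrable}). The following summary contains \cite[Theorem 1.3]{FM}, together with its explicit forms \cite[Theorems 4.5, 4.6, 4.8 and 4.14]{FM}.

\begin{theorem}\label{thm:introexamples}
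For $\alpha,c>0$ and $n\geq2$, put
\begin{equation}\label{eq:h}
h\equiv h(n,c,\alpha):=\frac1c\sqrt{\frac{(2+\alpha)\ln n}{2n}}.
\end{equation}
If $\mu$ has density at least $c$ with respect to uniform probability on $\XF$, then $(\XF,d,\mu)$ is $(n,n^{-\alpha},r)$-disintegrable in each of the following cases:
\begin{enumerate}
\item[{\rm (i)}] $\XF$ is the unit interval, and $r=h$;
\item[{\rm (ii)}] $\XF$ is a circle of geodesic diameter $1$, and $r=2h$;
\item[{\rm (iii)}] $\XF$ is a finite connected graph of total length $1$, and $r=2h$;
\item[{\rm (iv)}] $\XF=[0,1]^D$ with the $\ell^\infty$ metric, and $r=3h^{1/D}$.
\end{enumerate}
\end{theorem}

The ingredients have precedents. Lemma~\ref{lem:finite} is a fractional form of the known marriage lemma for measurable sets \cite{BV,HK}, and Artstein \cite{Artstein} characterised the laws of selections of a random set by inequalities of the same type. Our proof of the lemma adapts the idea of load balancing; see \cite{Hajek} and \cite[Section 5.1]{GT}. Weak limits of kernels are familiar from the theory of Young measures, and the construction of a random point from nested partitions goes back to Skorokhod \cite{Skorokhod}. Section~\ref{sec:examples} combines the quantile coupling, used on the interval by Liu, Liu and Lu \cite[Theorem 1.1]{LLL}, with the idea of sorting along a space-filling curve \cite{BJGR,LMXY}. What we offer is the assembly of these ideas into short, complete proofs. Section~\ref{sec:comparison} compares them with the existing ones.

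\section{The disintegration theorem for multifunctions}\label{sec:disintegration}

Throughout this section, $\XF$ and $\YF$ are Polish spaces with Borel probability measures $\mu$ and $\nu$. A \emph{multifunction} $F:\XF\to\YF$ has as its values subsets $F(x)\subseteq\YF$, the empty set being allowed. Its \emph{graph} is $\{(x,y):y\in F(x)\}$. We write $F^{-1}B:=\{x:F(x)\cap B\neq\varnothing\}$, and call $F$ \emph{measurable} if $F^{-1}B$ is Borel whenever $B$ is.

\begin{definition}[{\cite[Definition 2.1]{FM}}]
A family $\{\mu_y\}_{y\in\YF}$ of Borel probability measures on $\XF$ is a \emph{disintegration of $\mu$ along $F$ with respect to $\nu$} if:
\begin{enumerate}
\item[{\rm (i)}] $y\mapsto\mu_y(A)$ is Borel for each Borel $A\subseteq\XF$;
\item[{\rm (ii)}] $\mu_y(F^{-1}\{y\})=1$ for $\nu$-almost every $y$; and
\item[{\rm (iii)}] $\int\mu_y(A)\,\nu(dy)=\mu(A)$ for each Borel $A\subseteq\XF$.
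\end{enumerate}
\end{definition}

We first recall our one tool, a textbook property of Hilbert spaces \cite[Theorem 3.18]{Brezis}.

\begin{theorem}[Weak compactness]\label{thm:weak}
Every bounded sequence in $L^2(\nu)$ has a weakly convergent subsequence.
\end{theorem}

By the diagonal argument, one subsequence serves for countably many bounded sequences at once. Testing against indicator functions shows that integrals, and almost-everywhere linear inequalities among finitely many functions, pass to weak limits. Relations between functions on $\YF$ are understood below to hold $\nu$-almost everywhere.

For $A\subseteq\XF$, let $A^*\subseteq\YF$ denote the closure of $\bigcup_{x\in A}F(x)$. The operation $A\mapsto A^*$ preserves inclusions and finite unions. We shall work with the condition
\begin{equation}\label{eq:star}
\mu(A)\leq\nu(A^*)\quad\text{for all Borel }A\subseteq\XF.
\end{equation}
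In the following lemma, $p_i(y)$ should be thought of as a candidate for $\mu_y(A_i)$.

\begin{lemma}\label{lem:finite}
Assume \eqref{eq:star}, and let $A_1,\dots,A_m$ be a Borel partition of $\XF$. Then there are Borel functions $p_1,\dots,p_m$ on $\YF$ such that
\begin{equation}\label{eq:K}
0\leq p_i\leq\one_{A_i^*}\ \text{ for all }i,\qquad \sum_ip_i\leq1,
\end{equation}
and $\int p_i\,d\nu=\mu(A_i)$ for all $i$.
\end{lemma}

\begin{proof}
On the nonempty convex set $K$ of tuples $p$ satisfying \eqref{eq:K}, consider
\[
\Phi(p):=\sum_i\Delta_i(p)^2,\qquad\text{where}\quad\Delta_i(p):=\Big(\mu(A_i)-\int\!p_i\,d\nu\Big)^+.
\]
Theorem~\ref{thm:weak}, applied to a minimising sequence, gives a minimiser $p\in K$. Put $I:=\{i:\Delta_i(p)>0\}$ and $s:=\sum_{i\in I}p_i\leq1$.

Fix $j\in I$. Form $q\in K$ from $p$ by replacing $p_i$ with $0$ for each $i\notin I$ and adding $(1-s)\one_{A_j^*}$ to $p_j$. Since $u\mapsto(u^+)^2$ has derivative $2u^+$, minimality gives
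\[
0\leq\frac{d}{dt}\Big|_{t=0+}\Phi\big(p+t(q-p)\big)
=-2\sum_i\Delta_i(p)\int\!(q_i-p_i)\,d\nu
=-2\Delta_j(p)\int_{A_j^*}(1-s)\,d\nu.
\]
Thus $s=1$ on $A_j^*$ for each $j\in I$. In other words, $s=1$ on $A^*$, where $A:=\bigcup_{j\in I}A_j$. If $I$ were nonempty, we would get $\nu(A^*)\leq\int s\,d\nu<\mu(A)$, contrary to \eqref{eq:star}. Hence $\int p_i\,d\nu\geq\mu(A_i)$ for all $i$. Equality holds throughout, because $\sum_i\int p_i\,d\nu\leq1=\sum_i\mu(A_i)$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Disintegration theorem for multifunctions]\label{thm:main}
Let $F:\XF\to\YF$ be a measurable multifunction whose graph is closed in $\XF\times\YF$. Then $\mu$ has a disintegration along $F$ with respect to $\nu$ if and only if
\begin{equation}\label{eq:condition}
\nu(U)\leq\mu(F^{-1}U)\quad\text{for all open }U\subseteq\YF.
\end{equation}
\end{theorem}

\begin{proof}
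A disintegration has $\mu_y(F^{-1}U)=1$ for almost every $y\in U$, and integrating gives \eqref{eq:condition}.

Conversely, assume \eqref{eq:condition}. If $A$ is Borel, then $U:=\YF\setminus A^*$ is open and $F^{-1}U$ is disjoint from $A$. So $1-\nu(A^*)\leq1-\mu(A)$, which is \eqref{eq:star}.

Fix a complete compatible metric on $\XF$. By separability, there are successively finer countable partitions $\PC_0=\{\XF\},\PC_1,\PC_2,\dots$ of $\XF$ into nonempty Borel sets, called \emph{cells}, such that the cells of $\PC_k$ have diameter at most $1/k$ for $k\geq1$. Choose a point $x_P$ in each cell $P$.

\smallskip
\emph{Step 1: weights for the cells.} We find Borel functions $p_P$ on $\YF$ such that, for all $k$ and $P\in\PC_k$,
\begin{equation}\label{eq:weights}
0\leq p_P\leq\one_{P^*},\qquad\int\!p_P\,d\nu=\mu(P),\qquad p_P=\sum_{Q\in\PC_{k+1},\ Q\subseteq P}p_Q.
\end{equation}
List all the cells in one sequence. Apply Lemma~\ref{lem:finite} to the finite partition into nonempty sets $A_i$ generated by the first $\ell$ cells, and put $p_P^{(\ell)}:=\sum_{i:A_i\subseteq P}p_i$ for every cell $P$. Then $0\leq p_P^{(\ell)}\leq\one_{P^*}$, and $\int p_P^{(\ell)}\,d\nu=\mu(P)$ once $P$ is among the first $\ell$ cells. Moreover, $\sum_Qp_Q^{(\ell)}\leq p_P^{(\ell)}$ for any finite family of disjoint cells $Q\subseteq P$.

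Along a subsequence of $\ell\to\infty$, each $p_P^{(\ell)}$ has a weak limit $p_P$. These limits satisfy the first two relations in \eqref{eq:weights}, and the third with ``$\geq$''. Both sides of the third have integral $\mu(P)$, so it is an equality. The first two also give $p_\XF=1$. Only countably many relations are involved, so they all hold at every point of some Borel set $\YF_0$ with $\nu(\YF_0)=1$.

\smallskip
\emph{Step 2: a random descent through the cells.} For $y\in\YF_0$, choose random cells $C_0\supseteq C_1\supseteq\cdots$ as follows. Start at $C_0=\XF$. From $C_k=P$, move to the cell $Q\in\PC_{k+1}$, $Q\subseteq P$, with probability $p_Q(y)/p_P(y)$. Only cells of positive weight are visited, and $C_k=P$ with probability $p_P(y)$ for each $P\in\PC_k$. The points $x_{C_k}$ form a Cauchy sequence. Let $\xi$ be its limit, and \emph{define $\mu_y$ to be the law of $\xi$}. For $y\notin\YF_0$, put $\mu_y:=\mu$.

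Let $y\in\YF_0$. Since $p_{C_k}(y)>0$, we have $y\in C_k^*$ for every $k$. So there are points $(x_k,y_k)$ of the graph of $F$ with $x_k\in C_k$ and $y_k\to y$. Then $x_k\to\xi$, and since the graph is closed, $y\in F(\xi)$. This proves (ii).

For bounded continuous $g:\XF\to\RB$ and $y\in\YF_0$, bounded convergence gives
\[
\int\!g\,d\mu_y=\lim_{k\to\infty}\sum_{P\in\PC_k}p_P(y)\,g(x_P).
\]
This is a Borel function of $y$. By \eqref{eq:weights} and bounded convergence again, its $\nu$-integral is
\[
\lim_{k\to\infty}\sum_{P\in\PC_k}\mu(P)\,g(x_P)=\int\!g\,d\mu.
\]
Taking increasing limits of such $g$ gives (i) and (iii) for open $A$, and the $\pi$--$\lambda$ theorem extends them to all Borel $A$.
\end{proof}

\begin{remark}
The measurability of $F$ served only to give a meaning to $\mu(F^{-1}U)$. It can be dropped if this quantity is read as an outer measure. The two theorems used in \cite{FM} then follow. Any closed subset of $\XF\times\YF$ is the graph of some $F$, and under \eqref{eq:condition} it carries the coupling $\int(\mu_y\times\delta_y)\,\nu(dy)$. This gives Strassen's theorem in the form \cite[Theorem 2.2]{FM}. The classical disintegration theorem for continuous $f$ is the case $F(x)=\{f(x)\}$. A Borel map $f$ becomes continuous in a finer Polish topology on $\XF$ with the same Borel sets \cite[Theorem 13.11]{Kechris}.
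\end{remark}

\section{Examples}\label{sec:examples}

Here we prove Theorem~\ref{thm:introexamples}. Let $\XF$ be a Polish space with a compatible metric $d$ and a Borel probability measure $\mu$, and write $B(x,r)$ for a closed ball.

\begin{definition}[{\cite[Definitions 3.2 and 3.4]{FM}}]\label{def:disintegrable}
Let $X_1,\dots,X_n$ be i.i.d.\ with law $\mu$. The space $(\XF,d,\mu)$ is \emph{$(n,\epsilon,r)$-disintegrable} if, with probability at least $1-\epsilon$, there are probability measures $\mu_1,\dots,\mu_n$ such that
\begin{equation}\label{eq:balls}
\mu=\frac1n\sum_{i=1}^n\mu_i\qquad\text{and}\qquad\mu_i\big(B(X_i,r)\big)=1\ \text{ for all }i.
\end{equation}
If this holds for all large $n$ with $\epsilon=\epsilon(n)\to0$ and $r=r(n)\to0$, the space is \emph{asymptotically disintegrable with rate $(\epsilon,r)$}.
\end{definition}

By Theorem~\ref{thm:main} with $\YF=\{1,\dots,n\}$, such measures exist exactly when $\mu\big(\bigcup_{i\in I}B(X_i,r)\big)\geq|I|/n$ for all $I\subseteq\YF$. This is a Borel condition on the sample, so we may realise the sample on any probability space we like. We shall not need to check these inequalities, because the $\mu_i$ can be written down.

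Let $\lambda$ denote Lebesgue measure on $[0,1)$. We use Hoeffding's inequality \cite[Theorem 1]{Hoeffding}: if $N$ is binomial with parameters $n$ and $\theta$, and $\eta>0$, then each of the events $\{N\geq n\theta+n\eta\}$ and $\{N\leq n\theta-n\eta\}$ has probability at most $e^{-2n\eta^2}$. For the rest of the section, fix $\alpha,c>0$ and $n\geq2$, and define $h$ by \eqref{eq:h}.

\begin{proposition}\label{prop:sorting}
Let $\tau:[0,1)\to\XF$ be a Borel map such that $d(\tau(s),\tau(t))\leq r$ whenever $|s-t|\leq h$. If $\mu$ has a density $f\geq c$ with respect to $\tau_*\lambda$, then $(\XF,d,\mu)$ is $(n,n^{-\alpha},r)$-disintegrable.
\end{proposition}

\begin{proof}
The distribution function $H(t):=\int_0^tf(\tau(s))\,ds$ is an increasing bijection of $[0,1)$ satisfying $|H(s)-H(t)|\geq c|s-t|$. Put $\gamma:=\tau\circ H^{-1}$ and $\eta:=ch$. Then $\gamma_*\lambda=\tau_*\big((f\circ\tau)\lambda\big)=\mu$, and
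\begin{equation}\label{eq:gamma}
d(\gamma(u),\gamma(v))\leq r\quad\text{whenever }|u-v|\leq\eta.
\end{equation}

Realise the sample as $X_i=\gamma(U_i)$, where the $U_i$ are i.i.d.\ with law $\lambda$ and have order statistics $U_{(1)}<\dots<U_{(n)}$. If $U_i=U_{(k)}$, let $\mu_i$ be the image under $\gamma$ of uniform probability on $[\frac{k-1}n,\frac kn)$. The average of the $\mu_i$ is $\gamma_*\lambda=\mu$. By \eqref{eq:gamma}, the rest of \eqref{eq:balls} holds provided that
\[
\frac kn-\eta\leq U_{(k)}\leq\frac{k-1}n+\eta\qquad\text{for }k=1,\dots,n.
\]
If the left inequality fails, at least $k$ of the $U_i$ lie below $\frac kn-\eta$. If the right one fails, at most $k-1$ of them lie below $\frac{k-1}n+\eta$. Each of these $2n$ events has probability at most $e^{-2n\eta^2}=n^{-2-\alpha}$ by Hoeffding's inequality, and is empty if its threshold is outside $[0,1]$. The total is at most $2n^{-1-\alpha}\leq n^{-\alpha}$.
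\end{proof}

It remains to choose $\tau$. In each of the following theorems, $\mu$ is assumed to have density at least $c$ with respect to uniform probability on $\XF$.

\subsection{The interval and the circle}

\begin{theorem}
The interval $[0,1]$ with its Euclidean metric is $(n,n^{-\alpha},h)$-disintegrable. The circle with its geodesic metric, scaled to have diameter $1$, is $(n,n^{-\alpha},2h)$-disintegrable.
\end{theorem}

\begin{proof}
In Proposition~\ref{prop:sorting}, let $\tau$ traverse the space once at constant speed. The speed is $1$ for the interval and $2$ for the circle.
\end{proof}

\subsection{Finite connected graphs}

Let $(V,E)$ be a finite connected graph with at least one edge. Form $\XF$ by regarding the edges as segments of positive lengths summing to $1$, joined only at their common vertices, and let $d$ be the shortest-path metric. The setting of \cite[Section 4.2]{FM} is that of equal lengths.

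\begin{theorem}
The space $(\XF,d,\mu)$ is $(n,n^{-\alpha},2h)$-disintegrable.
\end{theorem}

\begin{proof}
Doubling each edge makes all degrees even, so by Euler's theorem some closed walk traverses every edge exactly twice. Let $\tau$ follow this walk at constant speed $2$. Then $\tau$ is $2$-Lipschitz and $\tau_*\lambda$ is uniform, so Proposition~\ref{prop:sorting} applies.
\end{proof}

\subsection{Higher-dimensional cubes}

\begin{theorem}
For every $D\geq1$, the cube $[0,1]^D$ with its $\ell^\infty$ metric is $(n,n^{-\alpha},3h^{1/D})$-disintegrable.
\end{theorem}

\begin{proof}
If $3h^{1/D}\geq1$, take every $\mu_i$ equal to $\mu$. Otherwise, $m:=\lfloor h^{-1/D}\rfloor$ satisfies $m\geq\frac23h^{-1/D}$ and $m^{-D}\geq h$. Cut the cube into $m^D$ subcubes of side $1/m$, and list them so that consecutive ones share a face. Such a list is built by induction on $D$: run through the $m$ layers in turn, using the $(D-1)$-dimensional list alternately forwards and backwards.

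Cut $[0,1)$ into $m^D$ equal half-open intervals. Let $\tau$ map the $j$th interval into the $j$th subcube, sending uniform probability to uniform probability. For example, after rescaling, deal out the binary digits of a number to the $D$ coordinates in rotation. Then $\tau_*\lambda$ is uniform on the cube. If $|s-t|\leq h$, then $s$ and $t$ lie in the same interval or in consecutive ones, so $d(\tau(s),\tau(t))\leq2/m\leq3h^{1/D}$. Now apply Proposition~\ref{prop:sorting}.
\end{proof}

Multiplying the radius by $\sqrt D$ gives the result for the Euclidean metric, and hence \cite[Corollary 4.15]{FM}.

\section{Comparison with known proofs and rates}\label{sec:comparison}

The deduction of Theorem~\ref{thm:main} in \cite{FM} is brief once its two inputs are granted, so the comparison must include the proofs of those inputs. We know of two kinds of proof of Strassen's theorem. The first, which includes Strassen's own, uses Hahn--Banach or Kantorovich duality, together with a representation or compactness theorem for measures. The second starts from the marriage theorem or the max-flow min-cut theorem and passes from finite couplings to a measure on the product \cite{HT}, \cite[Section 11.6]{Dudley}. For an elementary treatment of the finite case see \cite{Koperberg}, and for a recent use of this scheme see \cite[Section 5.2]{Chan}. Either way, one must afterwards disintegrate the coupling, by taking Radon--Nikodym derivatives and assembling them into countably additive measures \cite[Section 10.2]{Dudley}.

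Our proof is closer to the second kind. The saving comes from partitioning only $\XF$. The unknowns are then already the conditional probabilities $p_P(y)$, so nothing has to be differentiated. They are bounded functions, so no tightness argument or compactness theorem for measures is needed. Finally, $\mu_y$ is the law of a random point, so it is automatically countably additive. Steps 1 and 2 are comparable to a proof of the classical disintegration theorem alone, and the whole additional cost of treating multifunctions is Lemma~\ref{lem:finite}.

For the examples, Proposition~\ref{prop:sorting} removes the need for the reduction to connected index sets, the covering-radius estimate and the induction over tree transformations in \cite[Section 4]{FM}. In terms of $h$, the radii compare as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|cccc}
&\text{interval}&\text{circle}&\text{graph}&\text{cube}\\\hline
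\text{Fill and MacDonald}&4\sqrt2\,h&2\sqrt2\,h&4\sqrt2\,h&3\big(\tfrac{4\sqrt2}{3}h\big)^{1/D}\\
\text{Theorem~\ref{thm:introexamples}}&h&2h&2h&3h^{1/D}
\end{array}
\]
The results in the first row also assume that $n$ is large and that the density is bounded above. For graphs, their bound on the failure probability is $[|E|(|E|-1)]^{|E|-1}n^{-\alpha}$ in place of $n^{-\alpha}$.

Condition \eqref{eq:balls} amounts to a coupling of $\mu$ with the empirical measure that moves no mass farther than $r$, that is, to a bound on their $\infty$-Wasserstein distance. In that language, the interval case is already in \cite[Theorem 1.1]{LLL}, with a slightly better constant, and we claim no simplification of that proof. The exponent $1/(2D)$ appears in \cite{LMXY} for Hilbert-curve distances of finite order. On cubes with densities bounded above and below, the much longer arguments of Garc\'ia Trillos and Slep\v{c}ev \cite[Theorem 1.1]{GTS} give better radii, of order $(\ln n)^{3/4}n^{-1/2}$ for $D=2$ and $(\ln n/n)^{1/D}$ for $D\geq3$. Our argument recovers the rates of \cite{FM}, but not these sharper ones.

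\section{Conclusion}

Both the disintegration theorem of \cite{FM} and its examples can be proved by constructing the fibre measures directly. In general, $\mu_y$ is the law of the limit of a random descent through nested cells, with transition probabilities obtained from a least-squares problem. In the examples, $\mu$ is cut into $n$ consecutive pieces of equal mass along a tour of the space, and the $k$th piece is given to the $k$th sample point on the tour.

\begin{thebibliography}{99}

\bibitem{Artstein}
Z.~Artstein. Distributions of random sets and random selections. \emph{Israel J. Math.}, 46:313--324, 1983.

\bibitem{BJGR}
E.~Bernton, P.~E.~Jacob, M.~Gerber, and C.~P.~Robert. Approximate Bayesian computation with the Wasserstein distance. \emph{J. R. Stat. Soc. Ser. B}, 81:235--269, 2019.

\bibitem{BV}
B.~Bollob\'as and N.~Th.~Varopoulos. Representation of systems of measurable sets. \emph{Math. Proc. Cambridge Philos. Soc.}, 78:323--325, 1975.

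\bibitem{Brezis}
H.~Brezis. \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, 2011.

\bibitem{Chan}
T-H.~H.~Chan. Universal closest refinement on measurable bipartite relations. arXiv:2604.10274, 2026.

\bibitem{Dudley}
R.~M.~Dudley. \emph{Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem{FM}
J.~A.~Fill and L.~E.~MacDonald. Disintegration theorem for multifunctions, with applications to empirical Wasserstein distances and average-case statistical bounds. arXiv:2507.01236, 2025.

\bibitem{GTS}
N.~Garc\'ia Trillos and D.~Slep\v{c}ev. On the rate of convergence of empirical measures in $\infty$-transportation distance. \emph{Canad. J. Math.}, 67:1358--1383, 2015.

\bibitem{GT}
Y.~A.~Gonczarowski and M.~Tennenholtz. A hydraulic approach to equilibria of resource selection games. arXiv:1403.7605, 2014.

\bibitem{Hajek}
B.~Hajek. Performance of global load balancing by local adjustment. \emph{IEEE Trans. Inform. Theory}, 36:1398--1414, 1990.

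\bibitem{HT}
G.~Hansel and J.-P.~Troallic. Mesures marginales et th\'eor\`eme de Ford--Fulkerson. \emph{Z. Wahrsch. Verw. Gebiete}, 43:245--251, 1978.

\bibitem{HK}
S.~Hart and E.~Kohlberg. Equally distributed correspondences. \emph{J. Math. Econom.}, 1:167--174, 1974.

\bibitem{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{Kechris}
A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{Koperberg}
T.~Koperberg. Couplings and matchings: combinatorial notes on Strassen's theorem. \emph{Statist. Probab. Lett.}, 209:110089, 2024.

\bibitem{LMXY}
T.~Li, C.~Meng, H.~Xu, and J.~Yu. Hilbert curve projection distance for distribution comparison. arXiv:2205.15059, 2022.

\bibitem{LLL}
A.~Liu, J.-G.~Liu, and Y.~Lu. On the rate of convergence of empirical measure in $\infty$-Wasserstein distance for unbounded density function. arXiv:1807.08365, 2018.

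\bibitem{Skorokhod}
A.~V.~Skorokhod. Limit theorems for stochastic processes. \emph{Theory Probab. Appl.}, 1:261--290, 1956.

\bibitem{Strassen}
V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.

\end{thebibliography}

\end{document}
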